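# A Short Proof of Global Convergence of Local SGD for Two-layer Neural Network without Overparameterization

Claude

*Autonomous unpublished manuscript*

## Abstract

Local SGD is the basic algorithm of federated learning, but its convergence to a global minimum is known for few nonconvex models. Bao, Shehu and Liu established it, with linear speedup, for a two-layer ReLU network with Gaussian input and no overparameterization. We give a much shorter proof. The main observation is that the second layer corrects its sign *whatever the first layer does*, so the interference between the layers never has to be analyzed. The first layer then follows a scalar recursion. Since the gradient noise is proportional to the current error, one concentration event and one stopping time give geometric convergence. The argument needs a weaker condition on the teacher and improves the iteration and communication complexity.

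## 1 Introduction

In federated learning, several machines train one model and communicate rarely. In local SGD, each of $N$ machines takes $I$ stochastic gradient steps, after which the weights are averaged. For neural networks, most guarantees for this method either stop at a stationary point or require a very wide network.

An exception is the theorem of Bao, Shehu and Liu [1] on the teacher–student model of Du et al. [5]. When the teacher's output weights have a large enough sum, local SGD reaches the global minimum from every initial angle $\phi_0<\pi$. From the attraction basin, it attains loss $\epsilon$ in $\widetilde O(dk^4/(N\epsilon))$ steps, where $d$ and $k$ are the sizes of the two layers. The total number of communication rounds is $\widetilde O(k^{11/2}/\sin^3\phi_0)$.

The proof in [1] uses four angular regions to correct the second layer and three more to correct the first. It also needs separate norm and discrepancy estimates for each layer, and two refinement arguments, each repeated $\log(1/\epsilon)$ times. This raises a question:

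**Can global convergence be proved without tracking how the two layers disturb each other during the correction?**

We show that it can. Our contributions are as follows.

1. The first layer enters the second layer's dynamic only through a scalar in $[0,1/2]$. Replacing this scalar by its worst value still leaves a constant positive margin. This proves self-correction of the second layer in a few lines (Lemma 2).

2. Over a short block of rounds, the first layer makes one population gradient step, up to a small error (Lemma 3). While the angle $\phi$ is near $\pi$, the quantity $1/(\pi-\phi)$ falls at a constant speed. Afterwards $\phi$ contracts geometrically.

3. We obtain geometric convergence (Theorem 1) and deduce the theorem of [1] with its own learning rate and communication interval (Theorem 2). The two bounds above improve to $\widetilde O(dk^3/(N\epsilon))$ and $\widetilde O(k^3+k^2/(\pi-\phi_0))$.

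By the theorem of [1] we mean its Theorem 3 together with the global statement that closes its Section 4.3. We make explicit one normalization, $\|a^*\|^2\gtrsim1/k$, which [1] uses tacitly. Appendix D shows that the printed statement fails without some restriction on the scale. No lemma of [1] is used.

## 2 Related Work

**Federated Optimization.** Linear speedup of local SGD for strongly convex objectives was shown by Stich [9]. The idea that SGD converges fast when its noise vanishes at the optimum is taken from work on interpolation [6]. Qin et al. [8] apply it to local SGD for smooth losses. Cutting time into blocks on which the accumulated noise is small is the classical ODE method of stochastic approximation [3].

**Optimization Theory for Neural Networks.** Du et al. [5] computed the population gradients of our model and analyzed gradient descent inside the attraction basin. Zhou et al. [12] obtained global convergence by injecting noise. For binary activations, Yin et al. [11, Proposition 1] found a threshold on the teacher beyond which the spurious minimum disappears, and our Assumption 1 is its ReLU analogue. Splitting the motion of a direction into a drift, a scalar martingale and second-order terms is as in Ben Arous et al. [2].

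**Federated Learning on Neural Networks.** Wide networks are treated, for example, in [4]. The closest work is [1], and we know of no other proof of its theorem. We keep its order of stages: second layer, first layer, convergence. Unrolling the second layer's recursion, and using errors that shrink with the angle, are also ideas from [1].

## 3 Notations and Problem Setup

Let $Z=(Z_1,\dots,Z_k)\in\mathbb R^{d\times k}$ have independent standard Gaussian entries, and let $\sigma$ be the entrywise ReLU. The teacher is $(w^*,a^*)$, with $\|w^*\|=1$ and $\rho=\|a^*\|>0$. For a student $(v,a)$, put $w=v/\|v\|$ and

$$\ell(v,a;Z)=\tfrac12\big(a^\top\sigma(Z^\top w)-a^{*\top}\sigma(Z^\top w^*)\big)^2,\qquad L(v,a)=\mathbb E\,\ell(v,a;Z).$$

We write $\phi=\angle(v,w^*)$, $\theta=\pi-\phi$, $e=a-a^*$ and $m=a^\top a^*$. These symbols inherit the indices of $(v,a)$. The notation $\widetilde O$ hides logarithmic factors.

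**Algorithm (local SGD).** All machines start at $(v_0,a_0)$, where $\|v_0\|=1$, $\phi_0<\pi$ and $\|a_0\|\le|\mathbf 1^\top a^*|/\sqrt k$. At each step, every machine draws a fresh $Z$ and subtracts $\eta\nabla\ell$ from its weights. After every $I$ steps the weights are averaged. The weights of machine $i$ at time $t$, after any averaging, are $(v_t^i,a_t^i)$. We drop $i$ when $I$ divides $t$.

Theorems 3.1 and 3.2 of [5] give

$$L=\tfrac12e^\top He+\chi(\phi)m,\qquad \mathbb E\nabla_a\ell=He+\chi(\phi)a^*,\qquad \mathbb E\nabla_v\ell=-mF(v),\tag{1}$$

where

$$H=\frac{\mathbf 1\mathbf 1^\top+(\pi-1)\mathbf I}{2\pi},\qquad \chi(\phi)=\int_0^\phi\frac{(\pi-x)\sin x}{2\pi}\,dx,\qquad F(v)=\frac{\theta\,(w^*-w\cos\phi)}{2\pi\|v\|}.$$

Note that $0\le\chi(\phi)\le\min\{1/2,\phi/2,\phi^2/4\}$. Also $F(v)\perp v$ and $\|F(v)\|=\theta\sin\theta/(2\pi\|v\|)$.

## 4 Theoretical Analysis

Let $\tilde a=a^*-\frac12H^{-1}a^*$. This is the best second layer for the worst first layer, $v=-w^*$. Inverting $H$ gives

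$$\gamma:=\frac{\tilde a^\top a^*}{\rho^2}=\frac{\pi\beta-1}{\pi-1},\qquad\text{where }\ \beta=\frac{(\mathbf 1^\top a^*)^2}{(k+\pi-1)\rho^2}<1.$$

**Assumption 1.** $\beta>1/\pi$, that is, $\gamma>0$.

All constants below depend only on a positive lower bound for $\gamma$. The assumption of [1] reads

$$k\ge320(\pi-1)^2,\qquad \beta>\frac1{\pi-1}\Big(1-\frac{32(\pi-1)}k\Big)^{-1},\qquad \beta\rho^2\le\frac{k}{720\pi\log(4+k^2)}.\tag{2}$$

It implies $\gamma>1/5$ and $\rho^2\le k$, so under (2) our constants are absolute.

We measure the difficulty of the initial point by

$$Q=1+\frac1{\theta_0}+\max\Big\{0,\ \frac{\pi\rho^2}k-a_0^\top a^*\Big\},\qquad P=Q+\rho^2.$$

Fix a horizon $T$ and $\delta\in(0,1)$, and set

$$\bar\eta=\eta\rho^2,\qquad\Lambda=\log(12NT/\delta),\qquad V_1=\bar\eta\Lambda/N,\qquad V_2=\bar\eta^2\Lambda(I+\Lambda).$$

Here $V_1$ measures the averaged noise, and $V_2$ the noise that one machine collects within a round.

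**Assumption 2.** For a sufficiently small constant $c_0$,

$$P\bar\eta I+kP(d+P^2)V_1+kP(dQ+P)V_2\le c_0,\tag{3}$$

$$k^2(1+\rho^2)^2\big(V_1/\rho^2+V_2/\rho^4\big)\le c_0.\tag{4}$$

Both assumptions are in force in Lemmas 1–4. The errors will be compared with the envelope

$$E_t=\min\{1,\exp(-\mu(t-t_2))\},\qquad t_2=\frac{C_2P}{\bar\eta},\qquad\mu=\frac{c_2\bar\eta}{1+\rho^2}.$$

We also put $t_1=3\eta^{-1}\log(24/\gamma)$.

Constants are chosen in this order: first $C_2$ and $c_2\le1/6$, then a small $\kappa$, and finally $c_0$. Implied constants depend on none of these, with one exception. The bound

$$\bar\eta\sum\nolimits_{t\ge0}E_t\lesssim P\tag{5}$$

depends on $C_2$ and $c_2$, but it affects only the choice of $\kappa$ and $c_0$.

### 4.1 Exact Dynamic of Each Layer

In all lemmas and their proofs we divide $a$ and $a^*$ by $\rho$, while the numbers $\rho,Q,P$ keep their values. Then $\|a^*\|=1$ and $\|a_0\|\le1$, and the learning rates become $\eta$ for $a$ and $\bar\eta$ for $v$.

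Call a time $t$ *regular* if, for all $s\le t$ and all $i$,

$$\|v_s^i\|\ge1/2,\qquad\phi_s^i\le\pi E_s,\qquad\|e_s^i\|\le14E_s.$$

Let $\tau$ be the smaller of $T$ and the first irregular time. Our goal is to show that $\tau$ is regular.

At a regular time $s$, let $\zeta_s^j$ and $\xi_s^j$ be the expected gradient minus the stochastic gradient on machine $j$, for $a$ and $v$ respectively. At irregular times, set both to zero.

For quantities $X_s^1,\dots,X_s^N$ and $t>s$, define

$$[X_s]_t^i=\begin{cases}\frac1N\sum_jX_s^j&\text{if }(s,t]\text{ contains a multiple of }I,\\ X_s^i&\text{otherwise.}\end{cases}$$

This is what machine $i$ has received from step $s$ by time $t$. With $M=\mathbf I-\eta H$, (1) gives, for $t\le\tau$,

$$e_t^i=M^te_0-\eta\sum_{s<t}[\chi(\phi_s)]_t^i\,M^{t-1-s}a^*+A_t^i,\qquad A_t^i:=\eta\sum_{s<t}M^{t-1-s}[\zeta_s]_t^i.\tag{6}$$

For the first layer we use blocks of $n$ steps. By (3), we can choose $n$ to be a multiple of $I$ with

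$$h:=\bar\eta n\in[\kappa^2/P,\ 2\kappa^2/P].$$

A subscript $(b)$ refers to time $bn$, the start of block $b$. For $bn<t\le(b+1)n$ with $t\le\tau$,

$$v_t^i=v_{(b)}+\bar\eta\sum_{s=bn}^{t-1}[m_sF(v_s)]_t^i+B_t^i,\qquad B_t^i:=\bar\eta\sum_{s=bn}^{t-1}[\xi_s]_t^i.\tag{7}$$

The noise of a whole block, $\bar B_b=B^i_{(b+1)n}$, does not depend on $i$. Let $\Pi_b$ be the orthogonal projection onto $\operatorname{span}\{v_{(b)},w^*\}$. If $bn$ is regular and $\kappa/Q\le\theta_{(b)}<1$, let $u_b$ be the unit vector along $F(v_{(b)})$ and put

$$y_b=\frac{u_b^\top\bar B_b}{\theta_{(b)}^2\|v_{(b)}\|}.$$

Otherwise put $y_b=0$.

**Lemma 1 (The good event).** *With probability at least $1-\delta$, the following bounds hold for all machines and all sums ending by time $T$, where $bn<t\le(b+1)n$:*

- (G1) $\|A_t^i\|\le\kappa E_t/(1+\rho^2)$.
- (G2) $\|B_t^i\|^2\le\kappa hE_{(b)}^2/Q$ and $\|\Pi_bB_t^i\|\le hE_{(b)}$.
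- (G3) $\|\bar B_b\|\le\kappa hE_{(b)}$ and $\|\Pi_b\bar B_b\|\le h^2E_{(b)}$.
- (G4) $|y_0+\dots+y_b|\le Q$.

All four follow from one martingale inequality (Appendix A.1). From here on we work on this event, and the argument is deterministic.

### 4.2 Self-correction of Signals in Two Layers

**Lemma 2 (Self-correction of the second layer).** *For all $t\le\tau$ and all $i$, we have $\|e_t^i\|\le14E_t$ and $m_t^i\ge-6Q/P$. If also $t\ge t_1$, then $m_t^i\ge\gamma/2$.*

The lower bounds come from putting $\chi\le1/2$ into (6). The proof is in Appendix B.1.

**Lemma 3 (One block of the first layer).** *Let $v,\phi,\theta,E$ be the values at time $bn\le\tau$. Suppose that $3/4\le\|v\|\le5/4$ and $\theta\ge\kappa/Q$. Then*

$$\|v_t^i-v\|\lesssim\kappa E\qquad\text{for }bn\le t\le\min\{(b+1)n,\tau\}.\tag{8}$$

*Suppose also that $(b+1)n\le\tau$. Mark values at time $(b+1)n$ by $+$, and let $\bar m$ be the mean of $m_s^j$ over the steps and machines of the block. Then:*

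*(a) $\big|\|v^+\|^2-\|v\|^2\big|\lesssim h^2E$.*

*(b) If $\theta<1$, then for some $\lambda\in[1/12,1/3]$,*
$$1/\theta^+\le1/\theta-\lambda h\bar m-y_b+O(\kappa hQ/P).$$

*(c) If $\theta\ge1$ and $bn\ge t_1$, then $\phi^+\le(1-c_1h)\phi+O(\kappa hE)$ for a constant $c_1>0$.*

Summing (a) and (b) over blocks gives the next lemma. Both proofs are in Appendix B.

**Lemma 4 (Self-correction of the first layer).** *Whenever $bn\le\tau$, we have $3/4\le\|v_{(b)}\|\le5/4$ and $\theta_{(b)}\ge\kappa/Q$. If $\tau>t_2$, there is an index $b_2$ with $t_1\le b_2n\le t_2$ and $\theta_{(b_2)}\ge1$.*

### 4.3 Convergence with Linear Speedup

From block $b_2$ on, Lemma 3(c) keeps the angle below the envelope. We state the result in the original scale.

**Theorem 1 (Geometric convergence).** *Under Assumptions 1 and 2, with probability at least $1-\delta$, for all $t\le T$ and all $i$,*

$$\phi_t^i\le\pi E_t,\qquad\|a_t^i-a^*\|\le14\rho E_t,\qquad L(v_t^i,a_t^i)\lesssim k\rho^2E_t^2.$$

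*Moreover, $(a_t^i)^\top a^*\ge\gamma\rho^2/2$ for $t_1\le t\le T$.*

The theorem of [1] follows by checking Assumption 2 for its parameters.

**Theorem 2 (Global convergence with linear speedup).** *Assume (2) and $\rho^2\gtrsim1/k$. Let $0<\epsilon<\min\{1/d,d/k^2\}$, and for a sufficiently large absolute constant $c$ let*

$$\eta=\frac{N\epsilon}{ck^2\rho^2d\log(dN/\epsilon\delta)},\qquad I\lesssim\frac d{N\epsilon}\min\Big\{1,\ \frac{k^2d^{1/2}}{N^{1/2}},\ \frac{k^4d}{N^2\epsilon}\Big\}.$$

*Suppose that one of the following holds.*

*(a) (Start in the basin.) $a_0^\top a^*\ge0$ and $\phi_0\le\pi/2$.*

*(b) (Any start with $\phi_0<\pi$.) $N\lesssim\min\{dk^4,1/\epsilon\}$ and, with $\varpi=\min\{1,\theta_0,\rho^{-2}\}$,*

$$k\rho^2\sqrt{\log(Ndk/\delta)}\,\max\big\{\eta(\sqrt{Id}+I),\sqrt{\eta/N}\big\}\le\varpi^2.\tag{9}$$

*Then $L(v_T,a_T)\le\epsilon\min\{1,\rho^2\}$ with probability at least $1-\delta$, for a multiple $T$ of $I$ with*

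$$T=\widetilde O\Big(\frac{dk^2}{N\epsilon}\Big(\rho^2+\frac1{\pi-\phi_0}\Big)\Big).$$

Both theorems are proved in Appendix C. They compare with [1] as follows.

(1) Case (a) contains Theorem 3 of [1]. Since $\rho^2\le k$, its factor $k^4$ improves to $k^3$, and to $k^2$ when $\rho$ is bounded.

(2) Case (b) contains the global statement of [1]. Indeed, condition (8) of [1] implies our (9), because its $\varpi$ is at most ours. For $I\asymp d/(N\epsilon)$, the number of rounds is $\widetilde O(k^3+k^2/(\pi-\phi_0))$.

(3) In the same runs, Theorem 1 gives the self-correction conclusions of Theorems 1 and 2 of [1]. The second layer passes their threshold $16(\pi-1)\beta\rho^2/k<\gamma\rho^2/2$ within $O(1/\eta)$ steps. The angle falls below $1$, and hence below their threshold, within $O(P/\bar\eta)=O(k/(\eta\theta_0))$ steps. Both conditions are convex, so they pass to the averaged iterate.

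## 5 Conclusion

Under the assumption of [1], the best second layer is positively correlated with the teacher even when the first layer points the wrong way. The two layers can therefore be treated one after the other. Together with noise proportional to the error, this reduces global convergence of local SGD to one linear recursion and two scalar inequalities.

# Appendix

## A Preliminaries for Analysis

Condition (4) makes $\eta k$ small, so $0\preceq M\preceq\exp(-\eta/3)\mathbf I$. Since $\mu\le\eta/6$, we also have $E_s\le\exp(\eta(t-s)/6)E_t$ for $s\le t$. Hence, for $s<t$,

$$\|M\|^t\le E_t,\qquad\|M\|^{t-1-s}E_s\le2E_t,\qquad\eta\sum_{s<t}\|M\|^{t-1-s}E_s\le7E_t.\tag{A.1}$$

### A.1 Concentration of the Noises: Proof of Lemma 1

For a random vector $X$, let $\|X\|_{\psi_p}=\inf\{K:\mathbb E\exp(\|X\|^p/K^p)\le2\}$. We use three standard facts [10, Chapters 2–3]:

- A centered Gaussian vector with covariance $\Sigma$ has $\psi_2$ norm $O(\sqrt{\operatorname{tr}\Sigma})$.
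- The $\psi_1$ norm of a product is at most the product of the $\psi_2$ norms.
- Centering increases these norms by at most a constant factor.

We also use Pinelis's Bernstein inequality [7, Theorem 3.3] in the following form. Let $X_l$ be martingale differences in a Euclidean space, with conditional $\psi_1$ norms bounded by deterministic numbers $K_l$. Then, with probability at least $1-2\exp(-\Lambda)$,

$$\Big\|\sum_lX_l\Big\|^2\lesssim\Lambda\sum_lK_l^2+\Lambda^2\max_lK_l^2.\tag{A.2}$$

The moment hypothesis of [7] holds because the conditional $p$-th moment of $\|X_l\|$ is at most $p!K_l^p$.

*One sample.* Condition on an iterate at a regular time $s$. The residual $D=a^\top\sigma(Z^\top w)-a^{*\top}\sigma(Z^\top w^*)$ satisfies

$$|D|\le\|e\|\,\|Z^\top w\|+\|Z^\top(w-w^*)\|.$$

Since $\|w-w^*\|\le\phi$, this gives $\|D\|_{\psi_2}\lesssim\sqrt kE_s$. The stochastic gradients are

$$\nabla_a\ell=D\,\sigma(Z^\top w),\qquad\nabla_v\ell=\frac D{\|v\|}\sum_{l=1}^ka_l\,1\{Z_l^\top w>0\}(\mathbf I-ww^\top)Z_l.$$

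Given $Z^\top w$, the last sum is a centered Gaussian with covariance at most $\|a\|^2\mathbf I$, and $\|a\|\le15$. So, conditionally on the past, for any orthogonal projection $\Pi$ of rank $q$ determined by the past,

$$\|\zeta_s^j\|_{\psi_1}\lesssim kE_s,\qquad\|\Pi\xi_s^j\|_{\psi_1}\lesssim\sqrt{kq}\,E_s.$$

At irregular times these bounds are trivial.

*Sums.* Reveal the samples in order of time, and then of machine. In the sums (6) and (7), fewer than $I$ samples have weight $1$, and the others have weight $1/N$ or $0$. In $\bar B_b$, every weight is $1/N$. Apply (A.2), using (A.1) in the first line below, (5) in the last, and $V_1\le h$:

$$\begin{aligned}
\|A_t^i\|^2&\lesssim k^2E_t^2\,(V_1/\rho^2+V_2/\rho^4),\\
\|\Pi B_t^i\|^2&\lesssim kqE_{(b)}^2\,(hV_1+V_2),\\
\|\Pi\bar B_b\|^2&\lesssim kqE_{(b)}^2\,hV_1,\\
|y_0+\dots+y_b|^2&\lesssim(Q/\kappa)^4\,kPV_1.
\end{aligned}$$

We use these with $(\Pi,q)=(\mathbf I,d)$ and $(\Pi_b,2)$. There are at most $6NT$ sums, so all the bounds hold with probability at least $1-\delta$.

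Now (G1) follows from (4). Up to factors depending only on $\kappa$, condition (3) gives

$$kdV_1\le c_0h,\qquad kV_1\le c_0h^3,\qquad kdV_2\le c_0h/Q,\qquad kV_2\le c_0h^2.$$

Since $h\le1/P\le1/Q$, these yield (G2)–(G4) once $c_0$ is small in terms of $\kappa$. $\square$

### A.2 Variation of the First Layer's Gradient

On $\{\|v\|\ge1/2\}$, the angle $\phi$ is Lipschitz with an absolute constant. The next lemma shows that motion out of the plane of $v$ and $w^*$ affects the gradient within that plane only at second order.

**Lemma 5.** *Let $3/4\le\|v\|\le5/4$ and $\|\Delta\|\le1/4$. If $\Pi$ is an orthogonal projection fixing $v$ and $w^*$, then*

$$\|\Pi F(v+\Delta)-F(v)\|\lesssim\theta\|\Pi\Delta\|+\|\Delta\|^2.$$

*Proof.* Let $v'=v+\Delta$, with corresponding angle $\theta'$, and put

$$U(v)=\nabla_v\cos\phi=\frac{w^*}{\|v\|}-\frac{(v^\top w^*)v}{\|v\|^3}.$$

Then $\Pi U(v)=U(v)$ and $\|U(v)\|=\sin\theta/\|v\|$. Moreover,

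$$2\pi\big(\Pi F(v')-F(v)\big)=\theta'\big(\Pi U(v')-U(v)\big)+(\theta'-\theta)U(v).$$

The vector $\Pi U(v')$ is a Lipschitz function of $\Pi v'=v+\Pi\Delta$ and of $\|v'\|^2=\|v\|^2+2v^\top\Pi\Delta+\|\Delta\|^2$. It therefore differs from $U(v)$ by $O(\|\Pi\Delta\|+\|\Delta\|^2)$. As $\theta'\le\theta+O(\|\Delta\|)$, the first term obeys the claimed bound.

For the second term, concavity of sine on $[0,\pi]$ and Taylor's formula give

$$\tfrac12|\theta'-\theta|\sin\theta\le|\cos\theta'-\cos\theta|\le|U(v)^\top\Pi\Delta|+O(\|\Delta\|^2)\lesssim\theta\|\Pi\Delta\|+\|\Delta\|^2.\qquad\square$$

## B Self-correction of Signals

### B.1 The Second Layer: Proof of Lemma 2

In (6), use $\|e_0\|\le2$, $\chi(\phi_s^j)\le\pi E_s/2$, (A.1) and (G1). This gives

$$\|e_t^i\|\le(2+7\pi/2+\kappa)E_t\le14E_t.$$

Next take the inner product of (6) with $a^*$. We have $M\succeq0$, $\chi\le1/2$ and $\eta\sum_{s<t}M^s=(\mathbf I-M^t)H^{-1}$. Therefore

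$$\begin{aligned}
m_t^i&\ge1+a^{*\top}M^te_0-\tfrac12a^{*\top}(\mathbf I-M^t)H^{-1}a^*-\|A_t^i\|\\
&=\gamma+a^{*\top}M^t(a_0-\tilde a)-\|A_t^i\|.
\end{aligned}$$

Write $M^t=p\mathbf I-p'\mathbf 1\mathbf 1^\top/k$, where $0\le p'\le p\le\exp(-\eta t/3)$. With $S=\mathbf 1^\top a^*$, we have $|\mathbf 1^\top a_0|\le|S|$ and $\mathbf 1^\top\tilde a=S-\pi S/(k+\pi-1)$. Thus $S\,\mathbf 1^\top(a_0-\tilde a)\le\pi\beta\le\pi$, and

$$m_t^i\ge(1-p)\gamma+p\Big(m_0-\frac\pi k\Big)-\frac\kappa{1+\rho^2}.$$

For $t\ge t_1$, the right side is at least $\gamma-6p-\kappa\ge\gamma/2$.

For every $t$, it is at least $-\omega$, where $\omega=\max\{0,\pi/k-m_0\}+\kappa/(1+\rho^2)$. Since $\omega\le5$ and $\rho^2\omega\le Q$, we get $P\omega\le6Q$. $\square$

### B.2 One Block: Proof of Lemma 3

Write $\Pi=\Pi_b$, and note that $h\le\kappa/Q\le\theta$. For $bn\le s<\tau$ we have $|m_s^j|\le15$ and $\|F(v_s^j)\|\le\pi E$. So the drift in (7) is $O(hE)$, and (G2) gives

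$$\|\Pi(v_t^i-v)\|\lesssim hE,\qquad\|v_t^i-v\|^2\lesssim\kappa hE^2/Q\le\min\{\kappa^2,h\theta\}E^2.$$

This proves (8). Now apply Lemma 5 to each $F(v_s^j)$ in (7), once with $\mathbf I$ and once with $\Pi$. We obtain

$$\Delta:=v^+-v=h\bar mF(v)+\bar B_b+r,\qquad\|r\|\lesssim\kappa hE,\qquad\|\Pi r\|\lesssim h^2\theta E.\tag{B.1}$$

By (G3), it follows that $\|\Delta\|\lesssim hE$ and $\|\Pi\Delta\|\lesssim h\theta$.

(a) Since $v\perp F(v)$,

$$\|v^+\|^2-\|v\|^2=2v^\top\Pi(\bar B_b+r)+\|\Delta\|^2=O(h^2E).$$

(b) Since $\theta<1$ and $\Delta$ is small, $v^+$ has negative inner product with $w^*$. Applying $\Pi$ preserves this inner product and does not increase the norm. Hence $\theta^+\ge\angle(\Pi v^+,-w^*)$.

Within the plane, the direction of $\Pi v^+$ is that of $v$ rotated towards $w^*$ by the signed angle

$$\alpha=\arctan\frac{u_b^\top\Delta}{\|v\|+w^\top\Delta}=\frac{u_b^\top\Delta}{\|v\|}+O(\|\Pi\Delta\|^2)=\theta^2(\lambda h\bar m+y_b)+O(h^2\theta).$$

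The last step uses (B.1), with $\lambda=\sin\theta/(2\pi\theta\|v\|^2)\in[1/12,1/3]$. Also $|\alpha|\lesssim\|\Pi\Delta\|\lesssim h\theta$, so $|\alpha|\le\theta/2$. Therefore

$$\frac1{\theta^+}\le\frac1{\theta+\alpha}\le\frac1\theta-\frac\alpha{\theta^2}+\frac{2\alpha^2}{\theta^3}=\frac1\theta-\lambda h\bar m-y_b+O(h^2/\theta).$$

Finally, $h/\theta\le2\kappa Q/P$.

(c) Here $\|F(v)\|\asymp\phi$, and $\gamma/2\le\bar m\le15$ by Lemma 2. Adding $h\bar mF(v)$ rotates $v$ towards $w^*$ by the angle $\arctan(h\bar m\|F(v)\|/\|v\|)$, which lies in $[c_1h\phi,\phi]$. Adding $\bar B_b+r$ then changes the angle by $O(\kappa hE)$. $\square$

### B.3 The First Layer: Proof of Lemma 4

We use induction on $b$, so Lemma 3 applies to all earlier blocks. By Lemma 3(a) and (5),

$$\big|\|v_{(b)}\|^2-1\big|\lesssim h\sum_{l<b}hE_{(l)}\lesssim hP\le2\kappa^2.$$

This gives the bound on the norm.

For the angle, we may suppose $\theta_{(b)}<1$. Let $b'$ be the least index such that $\theta_{(l)}<1$ for all $l\in[b',b]$. Then $1/\theta_{(b')}\le2Q$. For $b'=0$ this follows from the definition of $Q$. Otherwise it follows from $\theta_{(b'-1)}\ge1$ and (8).

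Sum Lemma 3(b) over $l\in[b',b)$, bounding $\bar m$ from below by Lemma 2:

- The terms $y_l$ contribute at most $2Q$ in total, by (G4).
- At most $t_1/n+1\lesssim P/h$ blocks start before $t_1$. Apart from $y_l$, each contributes at most $O(hQ/P)$.
- Apart from $y_l$, each later block contributes at most $-\gamma h/24+O(\kappa h)\le-\gamma h/48$.

If $K$ is the number of these later blocks, then for a constant $C_3$,

$$0<1/\theta_{(b)}\le C_3Q-\gamma hK/48.\tag{B.2}$$

Taking $\kappa\le1/C_3$ closes the induction.

Finally, suppose that $\tau>t_2$ and that $\theta<1$ at every block start in $[t_1,t_2]$. Applying (B.2) at the last of them gives

$$\bar\eta(t_2-t_1-2n)\le hK\le48C_3Q/\gamma.$$

But $\bar\eta t_2=C_2P$ and $\bar\eta(t_1+2n)\lesssim P$, so this is impossible for large $C_2$. $\square$

## C Convergence with Linear Speedup

### C.1 Proof of Theorem 1

We show that $\tau$ is regular. Let $bn\le\tau<(b+1)n$. Lemma 2 gives $\|e_\tau^i\|\le14E_\tau$, and Lemma 4 with (8) gives $\|v_\tau^i\|\ge1/2$. If $\tau\le t_2$, then $E_\tau=1$ and the bound on the angle is trivial.

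Suppose $\tau>t_2$, and set $c_2=\min\{c_1/2,1/6\}$. We claim that $\phi_{(l)}\le(\pi-1)E_{(l)}$ for $b_2\le l\le b$. This holds at $b_2$ by Lemma 4. If it holds at $l<b$, then $\theta_{(l)}\ge1$, and Lemma 3(c) gives

$$\phi_{(l+1)}\le(1-c_1h/2)(\pi-1)E_{(l)}\le(\pi-1)E_{(l+1)}.$$

The last step uses $\mu n\le c_2h$. The claim and (8) now give

$$\phi_\tau^i\le(\pi-1+O(\kappa))E_{(b)}\le\pi E_\tau.$$

Thus $\tau$ is regular, which forces $\tau=T$. The loss bound follows from (1), since $\|H\|\le k$ and $\chi\le\phi^2/4$. The last assertion is Lemma 2. $\square$

### C.2 Proof of Theorem 2

Let $T$ be the first multiple of $I$ at which the loss bound of Theorem 1 is at most $\epsilon\min\{1,\rho^2\}$. Then $T\lesssim P\bar\eta^{-1}\log(k/\epsilon)$. Since $P\lesssim\rho^2+1/\theta_0$, this has the stated order. It remains to check Assumption 2.

Put $\Lambda_0=\log(dN/\epsilon\delta)$. We show that the left sides of (3) and (4), computed with $\Lambda_0$ in place of $\Lambda$, are $O(c^{-1/4})$. This suffices. It implies $P\lesssim1/\bar\eta$, and together with $k^2<d/\epsilon$ this gives $\Lambda\lesssim\Lambda_0\log c$. The true left sides are then $O(c^{-1/4}\log^2c)$, which is below $c_0$ for large $c$.

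With this convention, $\bar\eta\Lambda_0=N\epsilon/(ck^2d)$ and $V_2\le2I(\bar\eta\Lambda_0)^2$. The hypotheses on $I$ and $\epsilon$ give

$$\bar\eta I\Lambda_0\lesssim\frac1{ck^2},\qquad V_1=\frac\epsilon{ck^2d}\le\frac1{ck^2\max\{d^2,k^2\}},\qquad V_2\lesssim\frac1{c^2k^4},$$

$$dV_2\lesssim\frac1{c^2}\min\Big\{\frac{N\epsilon}{k^4},\frac dN\Big\}\le\frac{\sqrt{d\epsilon}}{c^2k^2}\le\frac1{c^2k^2}.$$

Since $1/k\lesssim\rho^2\le k$, the left side of (4) is $O(k^3V_1+k^4V_2)=O(1/c)$.

*Case (a).* Here $Q\le5$ and $P\lesssim k$. The four bounds above show that the left side of (3) is $O(1/c)$.

*Case (b).* Here $Q\le P\le8/\varpi$. Put $x=kV_1=\epsilon/(ckd)$. The left side of (3) is at most a constant times

$$\frac{\bar\eta I}\varpi+\frac{dx}\varpi+\frac x{\varpi^3}+\frac{(k\bar\eta I)(d\bar\eta\Lambda_0)}{\varpi^2}+\frac{kd(\bar\eta\Lambda_0)^2}{\varpi^2}.\tag{C.1}$$

Let $z=N\epsilon\lesssim1$ and $\Lambda'=\log(Ndk/\delta)$. Then $\Lambda_0\le2\Lambda'+\log(1/z)\lesssim z^{-1/3}\Lambda'$. So (9) and $k\rho^2\gtrsim1$ give

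$$k\bar\eta I\le\varpi^2,\qquad xz^{1/3}\lesssim\varpi^4.$$

The first term of (C.1) is thus at most $\sqrt{\bar\eta I}\lesssim c^{-1/2}$, and the fourth is at most $z/c$. For the other three, use $d\epsilon<1$, $x\le z/c$ and $N\lesssim dk^4$ respectively:

$$(dx)^4\le\frac{xz}{c^3},\qquad x^{4/3}\le\frac{xz^{1/3}}{c^{1/3}},\qquad\big(kd(\bar\eta\Lambda_0)^2\big)^2=\frac{z^3N\epsilon}{c^4k^6d^2}\lesssim\frac{xz^3}{c^3}.$$

Each right side is $O(c^{-1/3}\varpi^4)$, and the first and third are $O(c^{-3}\varpi^4)$. Hence every term of (C.1) is $O(c^{-1/4})$. $\square$

## D Two Remarks on the Printed Statements

Neither remark is used in the proofs above.

**The scale of the teacher.** The last display of Appendix D.3 in [1] uses $|\mathbf 1^\top a^*|\gtrsim1$, which implies our normalization $\rho^2\gtrsim1/k$. Some restriction on the scale is necessary in Theorem 3 of [1].

To see this, take $d=N=I=1$, $v_0=w^*$, $a^*=\rho\mathbf 1/\sqrt k$ and $a_0=a^*/2$. Fix $k,\epsilon,\delta$ and let $\rho\to0$, so that $\eta\asymp\rho^{-2}$. The first layer does not move. With $g=\sigma(Z^\top w^*)$,

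$$\|e_{t+1}\|^2=\|e_t\|^2+\eta(\eta\|g\|^2-2)(g^\top e_t)^2.$$

Unless the first $g$ vanishes, which has probability $2^{-k}$, we get $\|e_1\|\to\infty$. A later step decreases $\|e\|$ only if $0<\|g\|^2<2/\eta$, which has probability $O(\rho)$. So the loss at the stated time is unbounded.

Theorem 1 covers every $\rho>0$. In particular, Theorem 2(a) remains true for smaller $\rho$ whenever (4) holds.

**The intermediate theorems.** Theorems 1 and 2 of [1] are printed with their own, looser conditions on $\eta$. We recover their conclusions under Assumption 2, which covers the learning rate of the main theorem. We do not claim them under the looser conditions alone.

Theorem 2 of [1] is in fact false in that generality. Take $N=I=1$, $v_0\perp w^*$, $a_0=a^*=\mathbf 1/\sqrt k$ and $\eta=d^{-2/3}$, with $k$ large and fixed. Its conditions hold as $d\to\infty$. All first-layer iterates up to time $t$ lie in the span of $v_0$ and the $kt$ input vectors. The projection of $w^*$ onto this span has expected squared norm at most $kt/(d-1)$. So, with probability tending to one, the angle stays at $\pi/2+o(1)$ for $O(1/\eta)$ steps and does not reach a fixed threshold below $\pi/2$.
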